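# On the Projection onto a Closed Convex Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection onto a finitely generated cone has finitely many linear parts, namely the orthogonal projectors onto the linear hulls of the faces. We extend this correspondence to all closed convex cones in $\mathcal R^m$. An orthogonal projector is a limit of Jacobians of the projection onto $K$ if and only if every sequence of finitely generated cones converging to $K$ has faces whose linear hulls converge to the range of the projector. We prove this in a quantitative form, with two-sided linear estimates whose constants depend only on $m$. A third equivalent condition is given in terms of almost complementary vectors. As an application, the Clarke generalized Jacobian of the projection at the origin determines a pointed, full-dimensional cone up to the signs of its direct summands.

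**Keywords:** projection map, closed convex cone, faces, generalized Jacobian, polyhedral approximation

## 1 Introduction

Ujvári [19] carried the basic properties of the projection onto a subspace over to finitely generated cones. The next level of generality is that of closed convex cones. There the projection need not be piecewise linear, and the faces no longer account for its derivatives. In this paper we identify the subspaces that take over the role of the faces, with no smoothness or structural assumption on the cone.

Throughout, a *cone* is a nonempty closed convex cone $K\subseteq\mathcal R^m$. It is *proper* if it is pointed and has nonempty interior. We write $p_K$ for the projection onto $K$, and
$$K^*:=\{v: v^Tx\ge0\ (x\in K)\}$$
for the dual cone. The notation $F\triangleleft K$ means that $F$ is a nonempty face of $K$, and $F^\Delta:=F^\perp\cap K^*$ is its complementary face. The orthogonal projector onto a subspace $L$ is $P_L$, and $P_F:=P_{\operatorname{lin}F}$. Vectors carry the Euclidean norm and matrices the spectral norm. The closed unit ball is $\mathbb B$, and $\preceq$ is the positive semidefinite order.

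Our starting point is the main result of [19]. The partition in it also appears in the work of McMullen [13] and Robinson [15].

**Theorem 1.1** ([19]). *If $K$ is finitely generated, then the cones $F-F^\Delta$ $(F\triangleleft K)$ cover $\mathcal R^m$ and have nonempty, pairwise disjoint interiors. On $F-F^\Delta$ the map $p_K$ agrees with $P_F$. The assignment $F\mapsto P_F$ is an order isomorphism onto its image, and $P_{F^\Delta}=I-P_F$.*

For a general cone, $p_K$ still agrees with $P_F$ on $F-F^\Delta$, but this set may have empty interior. For example, if $F$ is a boundary ray of a circular cone in $\mathcal R^3$, then $P_F$ is nowhere the derivative of $p_K$. The natural substitute for the set of linear parts is the compact set
$$\mathcal J(K):=\operatorname{cl}\{p_K'(y):\ p_K\text{ is differentiable at }y\}.$$
Since $p_K$ is nonexpansive, it is differentiable almost everywhere. Since it is positively homogeneous, $\mathcal J(K)$ is its B-subdifferential at the origin, and $\operatorname{conv}\mathcal J(K)$ is its Clarke generalized Jacobian there. Theorem 1.1 gives
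$$\mathcal J(K)=\{P_F:F\triangleleft K\}\qquad(K\text{ finitely generated}).\tag{1}$$

For every cone, the matrices $J\in\mathcal J(K)$ are symmetric and satisfy $0\preceq J\preceq I$ (see [8], [21]). Formulas for the generalized Jacobian are known for the Lorentz cone, the semidefinite cone and symmetric cones in general [11], [12], [14]. Šilhavý [18] computed the derivative of the projection when the singular points of each order form smooth manifolds.

The behaviour of faces under approximation has been studied separately, see [7]. The directions that approximating polytopes cannot avoid are classical in the two extreme dimensions. For vertices they are given by Milman's converse of the Krein–Milman theorem, and for facets by its dual (see [10], Proposition 1). We are not aware of an earlier description for the intermediate dimensions, or of one in terms of $\mathcal J(K)$.

To state our result we need three ways of measuring how far a subspace $L$ is from behaving like the linear hull of a face. The first is
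$$d_K(L):=\min\{\|J-P_L\|:J\in\mathcal J(K)\}.$$

For the second, call a triple $(M,x,v)$ *admissible* for $K$ if $M$ is a subspace and
$$x+(M\cap\mathbb B)\subseteq K,\qquad v+(M^\perp\cap\mathbb B)\subseteq K^*.$$
In Theorem 1.1, points lying deep enough in $F$ and $F^\Delta$ give such a triple with $M=\operatorname{lin}F$ and $x^Tv=0$. In general we allow a complementarity gap, and put
$$g_K(L):=\inf\{\|P_M-P_L\|+x^Tv:\ (M,x,v)\text{ is admissible for }K\}.$$

For the third, we use the Hausdorff distance between the sets $K\cap\mathbb B$, which makes the cones a compact metric space. Convergence $K_r\to K$ is equivalent to locally uniform convergence $p_{K_r}\to p_K$, and it is preserved by invertible linear maps (see [17], Chapter 4). The finitely generated cones are dense. Letting $K'$ run over them, with $K'=K$ allowed, we put
$$a_K(L):=\limsup_{K'\to K}\ \min_{F\triangleleft K'}\|P_F-P_L\|.$$
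This is the margin by which the faces of arbitrarily good approximations of $K$ can avoid $L$.

All three quantities are $1$-Lipschitz functions of $P_L$, and $d_K(L)\le1$. Finally, we call $L$ *persistent* for $K$ if $P_L\in\mathcal J(K)$. The family of persistent subspaces is denoted by $\mathcal L(K)$.

The main result is the following.

**Theorem 1.2.** *Let $K$ be a closed convex cone in $\mathcal R^m$.*

a) *There is a constant $c_m$, depending only on $m$, such that for every subspace $L$,*
$$a_K(L)\le 8m\,d_K(L),\qquad d_K(L)\le64m^2g_K(L),\qquad g_K(L)\le c_m\,a_K(L).$$

b) *For a subspace $L$ the following are equivalent:*

- (i) *$L$ is persistent for $K$;*
- (ii) *$P_L\in\operatorname{conv}\mathcal J(K)$;*
- (iii) *there are admissible triples $(M_r,x_r,v_r)$ with $P_{M_r}\to P_L$ and $x_r^Tv_r\to0$;*
- (iv) *for every sequence of finitely generated cones $K_r\to K$ there are faces $F_r\triangleleft K_r$ with $P_{F_r}\to P_L$.*

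c) *Every face $F$ of $K$, exposed or not, satisfies $\operatorname{lin}F\in\mathcal L(F)\subseteq\mathcal L(K)$. The map $F\mapsto P_F$ is an order embedding of the face lattice into $\mathcal J(K)$. For every $J\in\mathcal J(K)$, the subspaces $\operatorname{Ker}(I-J)$ and $\operatorname{Im}J$ are persistent.*

d) *We have $\mathcal J(K^*)=\{I-J:J\in\mathcal J(K)\}$ and $\mathcal L(K^*)=\{L^\perp:L\in\mathcal L(K)\}$. For every invertible matrix $A$, we have $\mathcal L(AK)=\{AL:L\in\mathcal L(K)\}$.*

e) *The cone $K$ is finitely generated if and only if $\mathcal L(K)$ is finite, and if and only if $\mathcal J(K)$ is finite.*

For finitely generated cones, parts c) and d) reduce, by (1), to the order and duality statements of Theorem 1.1. For other cones $\mathcal L(K)$ can be much larger than the face lattice. For instance, the semidefinite cone has persistent subspaces of every dimension.

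Section 2 proves Theorem 1.2, apart from the last inequality in a). That inequality requires a construction of approximating cones whose faces all avoid a given subspace, which is carried out in Section 3. Section 4 gives two applications to the Clarke generalized Jacobian.

## 2 Proof of the main theorem

We begin with four lemmas and two propositions needed for part a). The first lemma is Moreau's characterization of the projection (see [21]), together with an error bound.

**Lemma 2.1.** *The vector $p_K(y)$ is the unique $x\in K$ with $x-y\in K^*$ and $x^T(x-y)=0$. If $y=x'-v'$ with $x'\in K$ and $v'\in K^*$, then $\|p_K(y)-x'\|^2\le x'^Tv'$.*

*Proof.* Only the bound needs proof. Put $x:=p_K(y)$ and $v:=x-y$. Then $x'-x=v'-v$, so
$$\|x'-x\|^2=x'^Tv'-x'^Tv-x^Tv'\le x'^Tv'.\qquad\square$$

The next lemma passes from the values of $p_K$ to its derivatives. It is a quantitative instance of the principle that weak convergence to an extreme point is strong, see [20].

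**Lemma 2.2.** *Let $L$ be a subspace.*

(i) *Let $x,y\in\mathcal R^m$ and $\rho>0$. If $\|p_K(y+z)-x-P_Lz\|\le\eta\rho$ whenever $\|z\|=\rho$, then $d_K(L)^2\le m\eta$.*

(ii) *Let $K_r$ and $G$ be cones, and let $y_r\in\mathcal R^m$. If $p_{K_r}(y_r+\cdot)\to p_G$ locally uniformly, then $\limsup_r d_{K_r}(L)^2\le m\,d_G(L)$.*

*Proof.* Put $P:=P_L$ and $R:=I-2P$, an orthogonal matrix. If $0\preceq J\preceq I$, then $\operatorname{tr}J^2\le\operatorname{tr}J$. Hence
$$\|J-P\|^2\le\operatorname{tr}\big((J-P)^2\big)\le\operatorname{tr}J-2\operatorname{tr}(PJ)+\operatorname{tr}P=\operatorname{tr}\big(R(J-P)\big).\tag{2}$$
For $J=p_K'(y+z)$, the right-hand side is the divergence of the Lipschitz vector field
$$z\mapsto R\big(p_K(y+z)-x-Pz\big).$$
By the divergence theorem, its mean over $\rho\mathbb B$ is at most $(m/\rho)\eta\rho$. This proves (i).

For (ii), let $\eta>d_G(L)$, and choose $y$ with $\|p_G'(y)-P\|<\eta$. For a sufficiently small $\rho>0$,
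$$\max_{\|z\|=\rho}\|p_G(y+z)-p_G(y)-Pz\|<\eta\rho.$$
For large $r$ this remains true with $p_{K_r}(y_r+y+z)$ in place of $p_G(y+z)$. Then (i) gives $d_{K_r}(L)^2\le m\eta$. $\square$

The projection does not commute with linear maps, but its graph transforms linearly. Treating Jacobians as tangent spaces of a graph is a standard device, see [9]. For an invertible matrix $A$, a number $t>0$ and a matrix $0\preceq J\preceq I$, put
$$\Phi_{A,t}(J):=AJ\big(AJ+tA^{-T}(I-J)\big)^{-1}.$$

**Lemma 2.3.** *The map $\Phi_{A,t}$ is well defined and continuous. Moreover, $\mathcal J(AK)=\Phi_{A,t}(\mathcal J(K))$ and $\Phi_{A,t}(P_L)=P_{AL}$.*

*Proof.* Let $D:=AJ+tA^{-T}(I-J)$, and suppose $Dz=0$. Multiplying by $(AJz)^T$ gives
$$\|AJz\|^2+t\,z^TJ(I-J)z=0.$$
Thus $Jz=0$, and then $z=0$. So $D$ is invertible and $\Phi_{A,t}$ is continuous.

Consider the Lipschitz map
$$\psi(y):=Ap_K(y)-tA^{-T}\big(p_K(y)-y\big).$$
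Since $(AK)^*=A^{-T}K^*$, Lemma 2.1 gives $p_{AK}(\psi(y))=Ap_K(y)$. It follows that the analogous map for $AK$, $A^{-1}$ and $1/t$ is a Lipschitz inverse of $\psi$.

If $p_K'(y)=J$, then $\psi'(y)=D$. Hence $\psi^{-1}$ is differentiable at $\psi(y)$, and $p_{AK}'(\psi(y))=\Phi_{A,t}(J)$. By symmetry, every point of differentiability of $p_{AK}$ arises in this way. Taking closures proves the formula for $\mathcal J(AK)$.

For $J=P_L$, the matrix $D$ acts as $A$ on $L$ and maps $L^\perp$ onto $(AL)^\perp$. So $\Phi_{A,t}(P_L)$ is the identity on $AL$ and vanishes on $(AL)^\perp$. $\square$

Lemma 2.2 loses a square root. We recover it by stretching the space in the directions orthogonal to $L$.

**Lemma 2.4.** *Let $s\ge1$ and $A_s:=P_L+s(I-P_L)$.*

(i) *If $s\,d_K(L)\le1/2$, then $d_{A_sK}(L)\le2s\,d_K(L)$.*

(ii) *If $d_{A_sK}(L)\le1/2$, then $d_K(L)\le1/s$.*

*Proof.* Let $P$ and $R$ be as in the proof of Lemma 2.2, and write $J=P+E$. For every $s>0$ we have $sA_s^{-1}=sP+(I-P)$, whence
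$$D:=A_sJ+sA_s^{-1}(I-J)=I+(s-1)RE,\qquad A_sJ-PD=sE.$$
Therefore
$$\Phi_{A_s,s}(J)-P=sE\big(I+(s-1)RE\big)^{-1}.$$
If $|s-1|\,\|E\|\le1/2$, this matrix has norm at most $2s\|E\|$. Lemma 2.3 now gives (i). The same estimate, applied to the cone $A_sK$ with $1/s$ in place of $s$, gives (ii). $\square$

**Proposition 2.1.** *If $K_r\to K$ are arbitrary cones, then $\limsup_r d_{K_r}(L)\le8m\,d_K(L)$.*

*Proof.* Let $\delta>d_K(L)$. We show that $d_{K_r}(L)\le8m\delta$ for large $r$, and may assume $8m\delta<1$.

Put $s:=1/(8m\delta)$. Lemma 2.4(i) gives $d_{A_sK}(L)<1/(4m)$. Since $A_sK_r\to A_sK$, Lemma 2.2(ii) gives $d_{A_sK_r}(L)<1/2$ for large $r$. By Lemma 2.4(ii), $d_{K_r}(L)\le1/s=8m\delta$. $\square$

**Proposition 2.2.** *If $(M,x,v)$ is admissible for $K$, then $d_K(M)\le64m^2x^Tv$.*

*Proof.* For $\|z\|=1$ put $x':=x+P_Mz$ and $v':=v-(I-P_M)z$. Then $x'$ and $2x-x'$ lie in $K$, while $v'$ and $2v-v'$ lie in $K^*$. Consequently
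$$x'^Tv'\le2x^Tv'\le4x^Tv.$$
As $x'-v'=x-v+z$, Lemma 2.1 gives
$$\|p_K(x-v+z)-x-P_Mz\|\le2\sqrt{x^Tv}.$$
By Lemma 2.2(i),
$$d_K(M)^2\le2m\sqrt{x^Tv}.\tag{3}$$

Now let $\gamma>x^Tv$. We show that $d_K(M)\le64m^2\gamma$, and may assume $64m^2\gamma<1$. Put $s:=1/(64m^2\gamma)$ and form $A_s$ with respect to $M$.

The matrix $A_s$ is the identity on $M$. The matrix $sA_s^{-1}$ is the identity on $M^\perp$ and maps $K^*$ onto $(A_sK)^*$. So $(M,A_sx,sA_s^{-1}v)$ is admissible for $A_sK$, and its gap is $s\,x^Tv<1/(64m^2)$. Inequality (3) gives $d_{A_sK}(M)\le1/2$, and Lemma 2.4(ii) completes the proof. $\square$

We turn to the five parts of the theorem.

*Proof of part a) in Theorem 1.2:* By (1), a finitely generated cone $K'$ satisfies $\min_{F\triangleleft K'}\|P_F-P_L\|=d_{K'}(L)$. So the first inequality follows from Proposition 2.1. The second follows from Proposition 2.2, because $d_K(L)\le\|P_M-P_L\|+d_K(M)$. The third is Theorem 3.1 below, whose proof uses nothing from the present section.

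*Proof of part b) in Theorem 1.2:* Conditions (i), (iii) and (iv) state that $d_K(L)$, $g_K(L)$ and $a_K(L)$ vanish, respectively. They are equivalent by part a).

Clearly (i) implies (ii). Conversely, let $P_L$ be a convex combination of matrices $J\in\mathcal J(K)$ with positive weights. The corresponding combination of the right-hand sides of (2) is zero, so each of these matrices equals $P_L$.

*Proof of part c) in Theorem 1.2:* First let $G=K\cap\{v\}^\perp$ with $v\in K^*$. The vector $x_t:=p_K(y-tv)$ minimizes $\|x-y\|^2+2t\,v^Tx$ over $K$. Hence
$$\|x_t-y\|^2+2t\,v^Tx_t\le\|p_G(y)-y\|^2.$$
As $t\to\infty$, the vectors $x_t$ stay bounded. Each cluster point lies in $G$ and is at least as close to $y$ as $p_G(y)$ is. Thus $p_K(y-tv)\to p_G(y)$. The convergence is locally uniform in $y$, since projections are nonexpansive. Lemma 2.2(ii) gives $d_K(L)^2\le m\,d_G(L)$, so $\mathcal L(G)\subseteq\mathcal L(K)$.

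Every face $F\ne K$ is a face of such a cone $G$ with $\dim G<\dim K$. Induction on the dimension gives $\mathcal L(F)\subseteq\mathcal L(K)$. Near a relative interior point of $F$ we have $p_F=P_F$, so $\operatorname{lin}F\in\mathcal L(F)$. Since $F=K\cap\operatorname{lin}F$ for every face, $F_1\subseteq F_2$ is equivalent to $P_{F_1}\preceq P_{F_2}$.

Finally, let $J\in\mathcal J(K)$. By Lemma 2.3, $\Phi_{I,t}(J)\in\mathcal J(K)$ for all $t>0$. This matrix arises from $J$ by replacing each eigenvalue $\mu$ with $\mu/(\mu+t(1-\mu))$. It tends to $P_{\operatorname{Ker}(I-J)}$ as $t\to\infty$, and to $P_{\operatorname{Im}J}$ as $t\to0$.

*Proof of part d) in Theorem 1.2:* Lemma 2.1 gives $p_{K^*}(-y)=p_K(y)-y$. Differentiating proves the two statements on $K^*$. The last statement follows from Lemma 2.3, applied to $A$ and to $A^{-1}$.

*Proof of part e) in Theorem 1.2:* If $K$ is finitely generated, then $\mathcal J(K)$ is finite by (1). If $\mathcal J(K)$ is finite, then so is $\mathcal L(K)$. If $\mathcal L(K)$ is finite, then $K$ has finitely many faces by part c). A closed convex set with finitely many faces is finitely generated ([16], Theorem 19.1). $\square$

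As an illustration, let $K$ be the cone of positive semidefinite matrices in the space of symmetric $n$ by $n$ matrices, with the trace inner product. We use the following known facts (see [12], [14]). The map $p_K$ is differentiable exactly at the nonsingular matrices $Y$. If such a matrix has eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, then $p_K'(Y)$ has the eigenvectors $u_iu_j^T+u_ju_i^T$ $(i\le j)$, with eigenvalues
$$\frac12+\frac{\lambda_i+\lambda_j}{2(|\lambda_i|+|\lambda_j|)}.$$

We claim that the persistent subspaces are exactly those of the form
$$\operatorname{lin}\{u_iu_j^T+u_ju_i^T:\ \lambda_i+\lambda_j>0\},\tag{4}$$
where $u_1,\dots,u_n$ is an orthonormal basis and $\lambda_i+\lambda_j\ne0$ for all $i\le j$. Indeed, for $Y=\sum_i\lambda_iu_iu_i^T$, the Jacobians at the odd powers of $Y$ converge to the projector onto (4). Conversely, if Jacobians converge to a projector, then eventually none has the eigenvalue $1/2$. Along a subsequence the bases converge and the signs of the sums $\lambda_i+\lambda_j$ are constant, so the range of the limit has the form (4).

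Taking $\lambda_i=3^i-s$ and varying $s$, we obtain persistent subspaces of every dimension from $0$ to $n(n+1)/2$. The faces, in contrast, have only the dimensions $k(k+1)/2$. By Theorem 1.2, the subspaces (4) are precisely those that the faces of polyhedral approximations of the semidefinite cone cannot avoid.

## 3 Construction of the approximating cones

In this section we prove the inequality $g_K(L)\le c_ma_K(L)$. We pack small ellipsoids into a base of $K$ and choose one random generator from each. Only nearby generators can lie on a common face, so the Lovász local lemma lets us keep all faces away from $L$ at once.

The packing is a variant of the economic cap covering of Bárány and Larman [3]. Such coverings were used to localize the faces of approximating polytopes by Arya, da Fonseca and Mount [2], building on the witness–collector method of [6]. Random perturbations and the local lemma are used in a similar spirit to remove badly shaped Delaunay simplices, see [4], [5]. The connection with $g_K(L)$ is made in Lemma 3.1.

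Until Theorem 3.1, let $K$ be proper and let $1\le k:=\dim L\le m-1$. Put $n:=m-1$. Fix $e\in\operatorname{int}K^*$, and let
$$S:=\{x\in K:e^Tx=1\}.$$
This is an $n$-dimensional compact convex set, and $\operatorname{vol}$ denotes volume in its affine hull. Let $\mathcal U$ be the set of nonzero vectors $u$ with $\min_{x\in S}u^Tx=0$. For $u\in\mathcal U$ and $h>0$ we have the *cap*
$$C(u,h):=\{x\in S:u^Tx\le h\}.$$

Choose orthonormal coordinates in which $L$ is spanned by the first $k$ unit vectors. For an $m$ by $k$ matrix $X$, let $X_1$ consist of its first $k$ rows and $X_2$ of the remaining rows. Put $\pi(X):=\det X_1$. For $1\le i\le k<j\le m$, let $\pi_{ij}(X)$ be the determinant obtained by replacing row $i$ of $X_1$ with row $j$ of $X$. We regard $\pi$ and $\pi_{ij}$ as multilinear functions of the columns.

If $\pi(X)\ne0$, then $\operatorname{Im}X$ is the graph of the matrix $G:=X_2X_1^{-1}$. By Cramer's rule, the entries of $G$ are the quotients $\pi_{ij}(X)/\pi(X)$. The singular value decomposition of $G$ gives
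$$\|P_{\operatorname{Im}X}-P_L\|=\frac{\|G\|}{\sqrt{1+\|G\|^2}}.\tag{5}$$

**Lemma 3.1.** *For every cap $C=C(u,h)$ there are indices $i\le k<j$ such that*
$$\max_{C^k}|\pi_{ij}|\ \ge\ \frac{g_K(L)}{9m^3}\,\max_{C^k}|\pi|.$$

*Proof.* Since $C$ spans $\mathcal R^m$, the number $\Delta:=\max_{C^k}|\pi|$ is positive. Let it be attained at $X=(x_1,\dots,x_k)$, and put
$$\varepsilon:=\frac1\Delta\max_{i,j}\max_{C^k}|\pi_{ij}|,\qquad M:=\operatorname{Im}X,\qquad\sigma:=\|X_1^{-1}\|.$$
By (5), $\|P_M-P_L\|\le m\varepsilon$. We will complete $M$ to an admissible triple with a small gap.

Let $x\in C$, and write $x=X\lambda+w$ with $w\in L^\perp$. Let $X^{(l)}$ arise from $X$ by replacing column $l$ with $x$. By multilinearity and cofactor expansion,
$$\pi(X^{(l)})=\lambda_l\,\pi(X),\qquad\pi_{ij}(X^{(l)})=\lambda_l\,\pi_{ij}(X)+w_j\,(X_1^{-1})_{li}\,\pi(X).$$
The first equality gives $|\lambda_l|\le1$. The second then gives $|w_j|\,|(X_1^{-1})_{li}|\le2\varepsilon$ for all $i,j,l$. Summing the squares, we get $\|w\|\sigma\le2m^2\varepsilon$. Thus
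$$\operatorname{dist}(x,M)\le\theta:=2m^2\varepsilon/\sigma\qquad(x\in C).\tag{6}$$

Put $f:=e+u/h$, and choose $x_0\in S$ with $u^Tx_0=0$. If $x\in K$ and $f^Tx=1$, then $0\le e^Tx\le1$ and $u^Tx\le h$. So both $x_0$ and $x+(1-e^Tx)x_0$ belong to $C$, and (6) gives $\operatorname{dist}(x,M)\le2\theta$. By homogeneity,
$$\operatorname{dist}(x,M)\le2\theta f^Tx\qquad(x\in K).$$
Hence $v:=2\theta f$ satisfies $v+(M^\perp\cap\mathbb B)\subseteq K^*$.

Next put $\bar x:=\sigma(x_1+\dots+x_k)$. If $X\lambda\in\mathbb B$, then $\|X_1\lambda\|\le1$, so $\|\lambda\|\le\sigma$ and $\bar x+X\lambda\in K$. Therefore $(M,\bar x,v)$ is admissible.

Since $f^Tx_l\le2$, we have $\bar x^Tv\le4k\sigma\theta\le8m^3\varepsilon$. We conclude that $g_K(L)\le m\varepsilon+8m^3\varepsilon\le9m^3\varepsilon$. $\square$

Fix a number $0<\omega<\operatorname{vol}S$. For $u\in\mathcal U$, define $h(u)$ by $\operatorname{vol}C(u,h(u))=\omega$, and put $C_u:=C(u,9h(u))$. For an ellipsoid $E$, let $E^\lambda$ be its dilation by the factor $\lambda$ about its centre.

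**Lemma 3.2.** *There are finitely many pairwise disjoint $n$-dimensional ellipsoids $E_1,\dots,E_N\subseteq S$ of equal volume, and a constant $\Lambda\ge1$ depending only on $n$, such that for every $u\in\mathcal U$:*

(i) *some $E_\nu$ lies in $C(u,3h(u))$;*

(ii) *every $E_\nu$ that meets $C(u,3h(u))$ lies in $C_u$;*

(iii) *if $E_\nu\subseteq C_u$, then $C_u\subseteq E_\nu^\Lambda$.*

*Proof.* Call an ellipsoid $E$ *deep* if $\operatorname{vol}E=\omega/(2n)^n$ and $E^2\subseteq S$. The function $u^Tx$ is then nonnegative on $E^2$, so
$$\max_{x\in E}u^Tx\le3\min_{x\in E}u^Tx.\tag{7}$$
Let $E_1,\dots,E_N$ be a maximal family of pairwise disjoint deep ellipsoids. Such families have bounded size, by volume. Property (ii) follows from (7).

By John's theorem, an $n$-dimensional convex body of volume $\omega$ contains an ellipsoid of volume $\omega/n^n$. Shrinking this ellipsoid by the factor $1/2$, we find a deep ellipsoid in $C(u,h(u))$. By maximality it meets some $E_\nu$, and (7) gives (i).

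Let $x_0\in S$ with $u^Tx_0=0$. For $s\ge1$, convexity gives $C(u,sh)\subseteq x_0+s(C(u,h)-x_0)$, so
$$\operatorname{vol}C(u,sh)\le s^n\operatorname{vol}C(u,h).\tag{8}$$
In particular, $\operatorname{vol}C_u\le(18n)^n\operatorname{vol}E_\nu$.

Suppose $E_\nu\subseteq C_u$. Use affine coordinates in which $E_\nu$ is the unit ball of $\mathcal R^n$, and let $\kappa_j$ be the volume of the unit ball of $\mathcal R^j$. For $0\ne z\in C_u$, the convex hull of $z$ and $E_\nu\cap\{z\}^\perp$ lies in $C_u$ and has volume $\|z\|\kappa_{n-1}/n$. So (iii) holds with $\Lambda:=n(18n)^n\kappa_n/\kappa_{n-1}$. $\square$

**Lemma 3.3.** *For every $q>0$ there is a number $0<\eta\le1$, depending only on $n$, $k$ and $q$, with the following property. Let $\xi_1,\dots,\xi_k$ be independent and uniformly distributed in $n$-dimensional ellipsoids $D_1,\dots,D_k\subseteq\operatorname{aff}S$. Let $\varphi$ be a nonzero real function on $(\operatorname{aff}S)^k$ that is affine in each argument. Then*
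$$\operatorname{Prob}\Big(|\varphi(\xi_1,\dots,\xi_k)|\le\eta\max_{D_1^\Lambda\times\dots\times D_k^\Lambda}|\varphi|\Big)\le q.$$

*Proof.* After an affine substitution in each argument, all $D_l$ are the unit ball of $\mathcal R^n$. The functions that are affine in each argument form a finite-dimensional space, and the displayed maximum is a norm on it.

If the claim failed, there would be functions $\varphi_r$ of norm one with $\operatorname{Prob}(|\varphi_r|\le1/r)>q$. A subsequence converges to some $\varphi$ of norm one, and $\operatorname{Prob}(|\varphi|\le\delta)\ge q$ for every $\delta>0$. The nonzero polynomial $\varphi$ would then vanish on a set of positive measure, which is impossible. $\square$

We use the local lemma in the following form ([1], Corollary 5.1.2). Suppose that finitely many events each have probability at most $q$, and that each is mutually independent of all but at most $D-1$ of the others. If $3qD\le1$, then with positive probability none of them occurs.

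**Proposition 3.1.** *There is a number $\eta>0$, depending only on $m$ and $k$, and there are finitely generated cones $K_\omega\subseteq K$ with $K_\omega\to K$ as $\omega\to0$, such that*
$$\|P_F-P_L\|\ge\frac{\eta}{18m^3}\,g_K(L)\qquad(F\triangleleft K_\omega).$$

*Proof.* We may assume $g_K(L)>0$. Note also that $g_K(L)\le1$, since $(\mathcal R^m,x,0)$ is admissible for a suitable interior point $x$ of $K$.

Take the ellipsoids of Lemma 3.2. Call a set of $k$ indices *linked* if the corresponding ellipsoids lie in a common cap $C_u$. By Lemma 3.2(iii), all ellipsoids that share such a cap with $E_\nu$ lie in $E_\nu^\Lambda$. They are disjoint and have equal volumes, so there are at most $\Lambda^n$ of them. Hence a linked set intersects at most
$$D:=k\Lambda^{n(k-1)}$$
linked sets, itself included. Let $\eta$ be given by Lemma 3.3 for $q:=1/(3D)$, and put $\tau:=\eta\,g_K(L)/(9m^3)\le1$.

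*Choice of the generators.* Choose $\xi_\nu\in E_\nu$ independently and uniformly. For each linked set, fix a cap $C_u$ containing its ellipsoids, and fix indices $i,j$ given by Lemma 3.1 for this cap. Let $\Xi$ be the matrix whose columns are the $k$ corresponding points $\xi_\nu$. Call the linked set *bad* if
$$|\pi_{ij}(\Xi)|\le\tau|\pi(\Xi)|.$$
By Lemma 3.1, this inequality implies $|\pi_{ij}(\Xi)|\le\eta\max_{C_u^k}|\pi_{ij}|$. By Lemmas 3.2(iii) and 3.3, it therefore has probability at most $q$.

The event depends only on the points indexed by the linked set. By the local lemma, we can fix the points so that no linked set is bad. For every linked set the matrix $\Xi$ then has rank $k$, and
$$\|P_{\operatorname{Im}\Xi}-P_L\|\ge\tau/2.\tag{9}$$
Indeed, if $\pi(\Xi)\ne0$, this follows from (5). If $\pi(\Xi)=0$, then $\operatorname{Im}\Xi$ contains a nonzero vector of $L^\perp$, and the norm equals $1$. We define
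$$K_\omega:=\operatorname{cone}\{\xi_1,\dots,\xi_N\}.$$

*The faces of $K_\omega$.* Let $F\triangleleft K_\omega$. If $\dim F\ne k$, then $\|P_F-P_L\|=1$.

If $\dim F=k$, then $F$ contains $k$ linearly independent generators. As $k<m$, some nonzero $w\in K_\omega^*$ is orthogonal to $F$. This vector is orthogonal to a point of $S$, so it is not a multiple of $e$. Hence
$$u:=w-\Big(\min_{x\in S}w^Tx\Big)e\tag{10}$$
belongs to $\mathcal U$. The generators lying in $F$ minimize $u^T\xi_\nu$ among all generators. By Lemma 3.2(i), this minimum is at most $3h(u)$. By Lemma 3.2(ii), their ellipsoids lie in $C_u$. So the indices of our $k$ generators are linked, and (9) gives $\|P_F-P_L\|\ge\tau/2$, as required.

*Convergence.* Let $w$ be any unit vector that is not a multiple of $e$, and define $u$ by (10). Then $\max_{x\in S}u^Tx\le\operatorname{diam}S$, so (8) gives
$$h(u)\le(\omega/\operatorname{vol}S)^{1/n}\operatorname{diam}S.$$
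By Lemma 3.2(i),
$$0\le\min_\nu w^T\xi_\nu-\min_{x\in S}w^Tx\le3h(u).$$
For multiples of $e$ the difference is zero. Thus the support functions of the polytopes $\operatorname{conv}\{\xi_1,\dots,\xi_N\}$ converge to that of $S$, uniformly on the unit sphere. These polytopes therefore converge to $S$, and $K_\omega\to K$. $\square$

It remains to remove the restrictions on $K$ and $L$.

**Theorem 3.1.** *There is a constant $c_m$ such that $g_K(L)\le c_m\,a_K(L)$ for every closed convex cone $K$ and every subspace $L$ of $\mathcal R^m$.*

*Proof.* If $K$ is proper, then $g_K(\mathcal R^m)=g_K(\{0\})=0$, as shown by admissible triples of the forms $(\mathcal R^m,x,0)$ and $(\{0\},0,v)$. Together with Proposition 3.1, this gives a constant $c$, depending only on $m$, such that $g\le c\,a$ for proper cones in all Euclidean spaces of dimension at most $m$.

For a general cone $K$, put
$$W:=K\cap(-K),\qquad K_0:=K\cap W^\perp,\qquad V:=\operatorname{lin}K_0.$$
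Then $K=W+K_0$, and $K_0$ is proper in $V$. All quantities referring to $K_0$ will be formed in $V$. In particular, $K^*=K_0^*+(W+V)^\perp$.

Among the subspaces $M=W+M_0$ with $M_0\subseteq V$, choose one that minimizes $\delta:=\|P_M-P_L\|$. If $(M',x,v)$ is admissible for $K_0$, then $(W+M',x,v)$ is admissible for $K$. Hence $g_K(M)\le g_{K_0}(M_0)$.

If finitely generated cones $K'\subseteq V$ converge to $K_0$, then $W+K'\to K$. The faces of $W+K'$ are the sets $W+F$ with $F\triangleleft K'$. This gives both $a_{K_0}(M_0)\le a_K(M)$ and $\delta\le a_K(L)$. Consequently
$$g_K(L)\le\delta+g_K(M)\le\delta+c\,a_K(M)\le\delta+c\big(a_K(L)+\delta\big)\le(2c+1)\,a_K(L).\qquad\square$$

## 4 Remarks on the generalized Jacobian

In this section we use persistent subspaces to study the Clarke generalized Jacobian $\operatorname{conv}\mathcal J(K)$. We need one observation.

**Lemma 4.1.** *Every nonzero $L\in\mathcal L(K)$ contains a nonzero vector of $K$.*

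*Proof.* Take finitely generated cones $K_r\to K$ and faces $F_r$ as in Theorem 1.2 b)(iv). For large $r$, the face $F_r$ contains a unit vector. Any cluster point of these vectors lies in $K\cap L$. $\square$

The first proposition describes exactly how much of a proper cone is encoded in its generalized Jacobian. In particular, it determines when two proper finitely generated cones have the same set of linear parts.

**Proposition 4.1.** *Let $K$ be a proper cone and $K'$ an arbitrary cone in $\mathcal R^m$. The following are equivalent:*

- (i) $\mathcal J(K)=\mathcal J(K')$;
- (ii) $\operatorname{conv}\mathcal J(K)=\operatorname{conv}\mathcal J(K')$;
- (iii) $\mathcal L(K)=\mathcal L(K')$;
- (iv) *$K=K_++K_-$ and $K'=K_+-K_-$ for some cones $K_+,K_-$ with $\mathcal R^m=\operatorname{lin}K_+\oplus\operatorname{lin}K_-$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1.2 b).

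Assume (iii). Let $x$ and $v$ run over the unit vectors on the extreme rays of $K$ and $K^*$, respectively. These vectors generate the two cones, and each of the two families spans $\mathcal R^m$. By Theorem 1.2 c), d) and Lemma 4.1, we can choose signs $\sigma(x),\tau(v)\in\{1,-1\}$ with
$$\sigma(x)x\in K',\qquad\tau(v)v\in(K')^*.$$
Both $x^Tv$ and $\sigma(x)\tau(v)x^Tv$ are nonnegative. Hence $x^Tv=0$ whenever $\sigma(x)\ne\tau(v)$.

Let $V_\pm$ be spanned by the vectors $x$ with $\sigma(x)=\pm1$. A vector in $V_+\cap V_-$ is orthogonal to every $v$, so $\mathcal R^m=V_+\oplus V_-$. With $K_\pm:=K\cap V_\pm$ we have $K=K_++K_-$.

Let $A$ act as $\pm I$ on $V_\pm$. Then $A^{-1}=A$, $Ax=\sigma(x)x$ and $A^Tv=\tau(v)v$. It follows that $AK\subseteq K'$ and $(AK)^*=A^TK^*\subseteq(K')^*$. Thus $K'=AK=K_+-K_-$, which is (iv).

Assume (iv). By Lemma 2.3, statement (i) is unaffected if the same invertible map is applied to both cones. So we may suppose that the two linear hulls are orthogonal. Both projections then act separately in these subspaces. Since $p_{-C}(y)=-p_C(-y)$ for every cone $C$, the two projections have the same set of Jacobians. $\square$

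For a proper cone $K$, let $\mathcal T(K)$ consist of $\{0\}$, $\mathcal R^m$ and all subspaces $L$ with
$$L\cap K\ne\{0\},\qquad L^\perp\cap K^*\ne\{0\}.$$
Lemma 4.1 and duality give $\mathcal L(K)\subseteq\mathcal T(K)$. The proper cones form an open subset of a compact metric space, hence a Baire space. In the sense of category, the inclusion is usually an equality.

**Proposition 4.2.** *For all proper cones $K\subseteq\mathcal R^m$ outside a set of first category,*
$$\mathcal L(K)=\mathcal T(K),\qquad\operatorname{conv}\mathcal J(K)=\operatorname{conv}\{P_L:L\in\mathcal T(K)\}.$$

*Proof.* Let $K$ be proper and $L\in\mathcal T(K)$. We first show that $K$ is a limit of proper finitely generated cones having a face with linear hull $L$. This is clear for $L=\{0\}$ and $L=\mathcal R^m$.

Otherwise take nonzero vectors $x\in L\cap K$ and $v\in L^\perp\cap K^*$. Let $K_r$ be generated by the first $r$ terms of a dense sequence in $\operatorname{int}K$, together with a basis of $L$ whose members lie within $1/r$ of $x$. Then $K_r\to K$, and the face $K_r\cap\{v\}^\perp$ has linear hull $L$.

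For a subspace $L_0$ and $\varepsilon>0$, let $\mathcal Z(L_0,\varepsilon)$ be the set of proper cones $K$ such that $d_K(L_0)\ge9m\varepsilon$, while $\|P_L-P_{L_0}\|\le\varepsilon$ for some $L\in\mathcal T(K)$. Arbitrarily close to such a cone there is a proper cone $K'$ with $d_{K'}(L_0)\le\varepsilon$. By Proposition 2.1, a neighbourhood of $K'$ misses $\mathcal Z(L_0,\varepsilon)$. So this set is nowhere dense.

Suppose that $L\in\mathcal T(K)$ is not persistent. Choose a rational $\varepsilon>0$ with $d_K(L)\ge10m\varepsilon$. From a fixed countable dense family of subspaces choose $L_0$ with $\|P_L-P_{L_0}\|\le\varepsilon$. Then $K\in\mathcal Z(L_0,\varepsilon)$. This proves the first equality outside a set of first category.

For the second equality, note that $\{P_L:L\in\mathcal T(K)\}$ is compact. So it suffices to show that every Jacobian $J=p_K'(y)$ lies in its convex hull. Put $x:=p_K(y)$ and $v:=x-y$.

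If $v=0$, then $y\in K$ and $J=I$, because $p_K$ is the identity on the full-dimensional convex set $K$. Similarly, $x=0$ gives $J=0$. In the remaining case, Lemma 2.1 gives $p_K(y+sx)=(1+s)x$ and $p_K(y-sv)=x$ for $s\ge0$. Hence $Jx=x$ and $Jv=0$.

For $0<\mu<1$, let $L(\mu)$ be the sum of the eigenspaces of $J$ with eigenvalues greater than $\mu$. It contains $x$ and is orthogonal to $v$, so it belongs to $\mathcal T(K)$. Finally, $J=\int_0^1P_{L(\mu)}\,d\mu$, which is a finite convex combination. $\square$

Two questions remain open.

- The constant $c_m$ comes from the compactness argument in Lemma 3.3. What is the best dependence on $m$ in the three inequalities of Theorem 1.2 a)?
- Theorem 1.2 b) characterizes the idempotent members of $\mathcal J(K)$. Can the other members also be characterized through finitely generated approximations?

## 5 Conclusion

We extended the correspondence between faces and linear parts of the projection from finitely generated cones to all closed convex cones in $\mathcal R^m$. The orthogonal projectors among the limiting Jacobians are exactly those whose ranges cannot be avoided by the faces of approximating finitely generated cones. Their ranges include the linear hulls of all faces, and they transform naturally under duality and invertible linear maps. They also determine a proper cone up to the signs of its direct summands.
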